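# How Many Backcasts? Connected Adaptive Sampling of Fields with Rough Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wireless sensor network can save energy by waking its sensors in rounds, with a fusion center planning each round from the earlier readings. Since messages travel by multihop relay, the awake sensors must form a connected set. This paper studies how many sensors have to be woken under that constraint. The setting is a $\sqrt n\times\sqrt n$ grid, one noisy reading per sensor, and a piecewise smooth field whose boundary obeys only a box-counting bound. All results are minimax and hold up to logarithmic factors.

For boundaries of dimension one, a mean squared error of $n^{-1/2}$ takes $n$ sensors in one round, $n^{5/6}$ in two rounds, and $n^{3/4}$ in three or more. Willett, Martin and Nowak obtain $n^{3/4}$ in two rounds for smooth boundaries. No two-round method extends this to rough boundaries, but one additional backcast does. For boundaries of dimension $\gamma\in[1,2)$, we find the exact exponents for two rounds and for unlimited rounds. A bounded number of rounds attains the unlimited-round exponent if and only if $\gamma<4/3$.

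## 1 Connected Sampling

In the backcasting method of Willett, Martin and Nowak [1], a few sensors give the fusion center a *preview* of a field. The fusion center then sends back a wake-up message, and a *refinement* round samples densely near the apparent boundaries. For twice differentiable boundaries, their analysis gives a mean squared error (MSE) of about $n^{-1/2}$ with $O(n^{3/4})$ of the $n$ sensors awake. The underlying non-adaptive estimator [2] reaches this MSE on a much larger class, also described in [1], in which the boundary is only required to have box-counting dimension one. It is natural to ask whether the saving extends to that class, and whether more backcasts would save more.

The answer turns on one feature of the design in [1]. The preview sensors are lined up so that they can relay one another's messages. A connected set of sensors is much less efficient at finding a small object than a scattered set of the same size. We show that this raises the cost of every two-round method to about $n^{5/6}$. However, lines find many small objects more easily than one large object of the same total area. A three-round method can exploit this, and it already matches fully sequential sampling.

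The closest earlier theory is that of Castro, Willett and Nowak [3], who allow $N$ samples at arbitrary locations. They prove that adaptivity cannot improve the rate $N^{-2/3}$ for twice differentiable planar fields. At MSE $n^{-1/2}$, the lower bound $n^{3/4}$ is therefore theirs. They also give a two-step method with rate about $N^{-2/3}$ for piecewise constant planar fields, under an additional "cusp-free" condition. That condition is not assumed here.

Travel costs, which play a role similar to connectivity, appear in the boundary-finding methods of [4, 5]. Tan, Ghuge and Nagarajan [6] treat path planning with a limited number of rounds for a general finite list of scenarios. Their guarantee loses a power of the number of scenarios, which is very large for the present class. To our knowledge, the exponent $5/6$, the sufficiency of three rounds, and the critical dimension $4/3$ are new.

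## 2 Sensing Fields with Rough Boundaries

Let $L=\sqrt n\ge4$ be a power of two. Divide the unit square into $n$ *pixels* of side $1/L$, with a sensor at the center of each. Sensor $v$ holds one reading
$$x_v=f(v)+\xi_v,$$
where the $\xi_v$ are independent $\mathcal N(0,\sigma^2)$ variables. Horizontally or vertically adjacent sensors are neighbors. The fusion center is a corner sensor.

All *squares* below are closed dyadic squares, and a *dyadic number* is a power of $1/2$. Fix $1\le\gamma<2$ and $M\ge9$. The class $\mathcal F_\gamma$ consists of the measurable fields $f:[0,1]^2\to[-1,1]$ for which there is a closed set $\Gamma$ with two properties.

- For each dyadic $u$, at most $Mu^{-\gamma}$ squares of side $u$ meet $\Gamma$. These squares are called *rough*.
- Off $\Gamma$, the field is twice continuously differentiable, and its gradient and Hessian have norm at most $M$.

The parameters $\gamma,M,\sigma$ are known. The MSE of an estimate $\hat f$ is $\mathbb E\int(\hat f-f)^2$.

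A *$K$-round method* activates sets of sensors $A_1\subseteq\dots\subseteq A_K$. Each set is connected and contains the fusion center. The set $A_j$ depends only on the readings in $A_{j-1}$ and a random seed, with $A_0=\emptyset$. The estimate depends only on the readings in $A_K$ and the seed. Such a method uses $K-1$ backcasts. It has *budget* $N$ if $|A_K|\le N$ for all readings and seeds.

The cost is thus the number of activated sensors, which is the measure used in the experiments of [1]. The bit-hop cost also analyzed there is not considered in this paper.

Accuracy is indexed by a dyadic resolution $\delta\in[1/L,1/2]$, through
$$D=\delta^{2-\gamma}.$$
Up to the factor $M$, this bounds the area of the rough squares of side $\delta$. The operating point of [1] is $\gamma=1$ and $\delta=D=n^{-1/2}$.

Call an exponent $\lambda$ *achievable in $K$ rounds* if there is a constant $C$ such that, for all $n$ and $\delta$, some $K$-round method has
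$$\sup_{f\in\mathcal F_\gamma}\mathrm{MSE}\le CD\log^Cn,\qquad \text{budget}\le C\sqrt n\,\delta^{-\lambda}\log^Cn .$$
Let $\lambda_K$ be the infimum of the achievable exponents. Define $\lambda_\infty$ in the same way with no limit on the number of rounds. We use throughout the notation
$$q=\frac{2-\gamma}{\gamma},\qquad S_j=1+q+\dots+q^{j-1},\qquad S_0=0,\qquad \lambda^*=\max\{1-\gamma/2,\ \gamma-1\}.$$

## 3 Testing Along Lines

Let $Q$ be a square of side $s\ge1/L$. Its *lines* are its $2sL$ rows and columns of sensors, and its *frame* is the union of its outermost lines. Let $b_Q$ and $y_Q$ be the averages of $f(v)$ and $x_v$ over its bottom row.

A *run* is a set of consecutive sensors in a row or column. Put $\tau=\sigma\sqrt{8\log n}$. A line of $Q$ raises an *alarm* if it contains a run $I$ whose average reading $\bar x_I$ satisfies
$$|\bar x_I-y_Q|>2Ms+2\tau|I|^{-1/2}.$$
This is a standard multiresolution test, as in [7]. Define the *width* of $Q$ by
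$$w(Q)=s\times(\text{fraction of the lines of }Q\text{ that raise an alarm}).$$
The width is a function of all the readings, including those of sleeping sensors, and is used only in the analysis.

A random line raises an alarm with probability $w(Q)/s$. Appendix A shows that replacing $f$ on $Q$ by the constant $b_Q$ causes a squared error of at most $4w(Q)^2$, apart from terms with a small total. Detection is therefore linear in the width, while the loss from a miss is quadratic. The method below is built on this difference.

## 4 Repeated Backcasting

The method has a parameter $\Lambda\ge1$ and activates about $\Lambda L$ sensors per round. It maintains a family $\mathcal P$ of unresolved squares with a common side $\rho$. Initially $\mathcal P$ holds only the unit square. The method runs some number of search phases and then one refinement round.

**Search:** A phase has $m$ rounds and two dyadic scales $s$ and $\rho'$, which satisfy
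$$\delta\le s\le\sqrt D,\qquad \frac{\rho^{2-\gamma}}{2\Lambda}\le s<\rho,\qquad s\le\rho'\le\rho. \tag{1}$$
Its *cells* are the squares of side $s$ inside members of $\mathcal P$. The first round of the phase activates the frames of all cells. In addition, round $j$ activates
$$n_j(Q)=\big\lceil 3(\log n)\,s\Lambda\, r_{j-1}(Q)^{\gamma-2}\big\rceil \tag{2}$$
independent, uniformly random lines in each cell $Q$. A cell is *flagged* once one of these random lines raises an alarm.

Here $r_0(Q)=\rho$. For $j\ge1$, $r_j(Q)$ is the side of the smallest square containing both $Q$ and a cell flagged in rounds $1,\dots,j$. If there is no such square of side at most $\rho$, then $r_j(Q)=\rho$. Lines are thus placed more densely near earlier alarms, at every scale.

At the end of the phase, $\mathcal P$ is replaced by the squares of side $\rho'$ that contain a flagged cell. The cells outside these squares are *retired*.

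**Refinement:** This round is run when
$$\rho^{2-\gamma}\le2\Lambda\delta. \tag{3}$$
Its cells are the squares of side $\delta$ inside members of $\mathcal P$. Their frames are activated, and all of them are retired.

**Estimation:** The retired cells partition the unit square. On each retired cell $Q$, set $\hat f=\hat b_Q$. The values $\hat b_Q$ come from a complexity-penalized platelet fit to the averages $y_Q$, specified in Appendix A.

The active set is always connected. Indeed, the frames of the cells in $P\in\mathcal P$ form a connected set containing the frame of $P$. That frame is already active or contains the fusion center, and every line meets the frame of its cell.

The next two theorems give the performance of this method together with the limits on all methods.

**Theorem 1.** *For $\gamma=1$,*
$$\lambda_1=1,\qquad\lambda_2=\tfrac23,\qquad\lambda_3=\lambda_4=\dots=\lambda_\infty=\tfrac12 .$$
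*In particular, three rounds give an MSE of $O(n^{-1/2}\log^2n)$ on $\mathcal F_1$ with $O(n^{3/4}\log^2n)$ activated sensors. Every two-round method with that MSE needs a budget of at least $n^{5/6}$, up to a logarithmic factor.*

**Theorem 2.** *Let $1\le\gamma<2$.*

*(a) The exponents for one, two and unlimited rounds are*
$$\lambda_1=1,\qquad\lambda_2=\frac{4-3\gamma+\gamma^2}{4-\gamma},\qquad\lambda_\infty=\lambda^*.$$

*(b) There is a finite $K$ with $\lambda_K=\lambda_\infty$ if and only if $\gamma<4/3$. For $\gamma=4/3-\epsilon$ and $\epsilon\downarrow0$, the least such $K$ is $\Omega(\log(1/\epsilon))$ and $O(\log^2(1/\epsilon))$.*

*(c) For $\gamma\ge4/3$, the number of rounds needed to achieve $\lambda^*$ is $\Omega(\log\log n)$ and $O((\log\log n)^2)$.*

The proofs are in the appendices. Table 1 lists some values.

| $\gamma$ | MSE | Two rounds | Unlimited rounds | Rounds needed to match unlimited |
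|---|---|---|---|---|
| $1$ | $n^{-1/2}$ | $n^{5/6}$ | $n^{3/4}$ | exactly 3 |
| $6/5$ | $n^{-2/5}$ | $n^{29/35}$ | $n^{7/10}$ | bounded |
| $4/3$ | $n^{-1/3}$ | $n^{5/6}$ | $n^{2/3}$ | unbounded |
| $3/2$ | $n^{-1/4}$ | $n^{17/20}$ | $n^{3/4}$ | unbounded |

Table 1: Minimax numbers of activated sensors at $\delta=n^{-1/2}$, up to logarithmic factors. One round takes about $n$ sensors in every case.

## 5 Hard Fields

The lower bounds come from piecewise constant fields. Fix a finite $K\ge1$ and put
$$S=S_{K-1},\qquad \eta=\frac{\gamma}{2+(2q-1)S},\qquad \mu_K=1-q\eta S .$$
Since $(1-q)S<1$, we have $\eta>0$ and $\eta S<\gamma$. Rearranging the definition of $\eta$ gives
$$\mu_K=1-\frac\gamma2+\eta\Big(1-\frac S2\Big)=\gamma-1+\frac{2(2-\gamma)q^{K-1}}{2+(2q-1)S}. \tag{4}$$
For $0\le j<K$, let $\rho_j$ be the smallest dyadic number that is at least $\delta^{\eta S_j/\gamma}$. Then $1=\rho_0\ge\dots\ge\rho_{K-1}\ge\delta$. A random field is built in three steps, with all choices independent.

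1. Select the unit square. Each selected square of side $2^{-l}>\rho_{K-1}$ selects a uniformly random set of $2^{\lfloor\gamma(l+1)\rfloor-\lfloor\gamma l\rfloor}$ of its four children. The number $k_j$ of selected squares of side $\rho_j$ is deterministic, and $\rho_j^{-\gamma}/2<k_j\le\rho_j^{-\gamma}$. Put $k=k_{K-1}$.
2. Let $s$ be the largest dyadic number with $ks^2\le D$. The bounds on $k$ give $\delta\le s\le\rho_{K-1}$ and $ks^2>D/4$. In each selected square of side $\rho_{K-1}$, choose a uniformly random square of side $s$, called an *island*.
3. Divide the islands into *tiles* of side $\delta$. Give the interior of each tile a fair random value $\pm1$, and set the field to zero elsewhere.

Every such field lies in $\mathcal F_\gamma$, with $\Gamma$ the union of the tile edges. To check this, first take $u\ge\delta$. The islands are covered by at most $u^{-\gamma}$ squares of side $u$. This is clear for $u\ge s$, and for $u<s$ it follows from $ks^2/u^2\le D/u^2\le u^{-\gamma}$. Counting adjacent squares, at most $9u^{-\gamma}$ are rough. For $u<\delta$, there are at most $\delta^{-\gamma}$ tiles, and the edges of each meet at most $8\delta/u$ squares. The total is at most $8u^{-\gamma}$.

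**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Let a method have budget $\Lambda\sqrt n$, where $\Lambda\ge1$. Its worst-case MSE on $\mathcal F_\gamma$ is at least $D/8$ in each of two cases, even without noise:*

*(a) it uses $K$ rounds and $\Lambda\le cK^{-2}\delta^{-\mu_K}$;*

*(b) it uses any number of rounds and $\Lambda\le c\,\delta^{-\lambda^*}$.*

The proof is in Appendix D. For an informal picture, take $\gamma=1$, $K=2$ and $\delta=n^{-1/2}$. There are about $n^{1/6}$ islands of side $n^{-1/3}$, each hidden in its own square of side $n^{-1/6}$. The boundary has total length at most 4. About $n^{2/3}\log n$ scattered sensors would hit every island. A connected preview, however, misses most islands unless it has order $n^{5/6}$ sensors. The squares that hide the missed islands also contain order $n^{5/6}$ sensors, and a single refinement round cannot tell which of them to wake.

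## 6 Conclusions

For connected sampling of fields with one-dimensional box-counting boundaries, the first backcast reduces the number of activated sensors from $n$ to $n^{5/6}$, and the second reduces it to $n^{3/4}$. Further backcasts save at most a logarithmic factor. The hard fields have many components and no curvature bound, so the lower bound does not conflict with the theorem of [1] for smooth boundaries.

The two terms of $\lambda^*$ are the cost of finding one island of area $D$ and the cost of visiting all its tiles. They cross at $\gamma=4/3$. Boundedly many rounds suffice exactly when finding is the more expensive task.

The exact value of $\lambda_K$ for $\gamma>1$ and general $K\ge3$ remains open, as do the gaps between the round counts in Theorem 2(b) and (c).

## A Line Tests and Platelet Fits

In Appendices A–C, constants in the error and budget bounds depend only on $M$ and $\sigma$. We repeatedly use the following consequences of $\delta\le s\le\sqrt D$:
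$$s^2\le D,\qquad s^{1-\gamma}/L\le L^{\gamma-2}\le D,\qquad 1/L\le D. \tag{5}$$

Let $G$ be the event that every run $I$ has $|\bar\xi_I|\le\tau|I|^{-1/2}$. There are at most $2n^{3/2}$ runs, so the Gaussian tail bound gives $\mathbb P(G^c)\le4n^{-5/2}$.

**Lemma 4.** *On $G$, a square that is not rough has width zero. Moreover, every family $\mathcal Q$ of squares with a common side $s\in[\delta,\sqrt D]$ satisfies*
$$\sum_{Q\in\mathcal Q}\int_Q(f-b_Q)^2\le4\sum_{Q\in\mathcal Q}w(Q)^2+O(D\log n).$$

*Proof.* If $Q$ is not rough, then $f$ varies by at most $2Ms$ on $Q$. On $G$, the noise changes $\bar x_I-y_Q$ by at most $2\tau|I|^{-1/2}$, so there is no alarm. Such squares contribute $O(s^2)$ in total.

Now let $Q$ be rough, with $h(Q)$ rough pixels. Let $p$ and $p'$ be the fractions of its rows and columns that raise an alarm. The pixels whose row and column both raise an alarm have total area
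$$s^2pp'\le s^2\Big(\frac{p+p'}2\Big)^2=w(Q)^2 .$$
This is the planar case of the Loomis–Whitney projection bound [8]. Since $|f-b_Q|\le2$, these pixels contribute at most $4w(Q)^2$, and the rough pixels contribute at most $4h(Q)/n$.

Every remaining pixel lies in a maximal run $I$ of non-rough pixels within a line that raises no alarm. The run covers a rectangle disjoint from $\Gamma$, on which $f$ varies by at most $2Ms$. Together with $G$ and the absence of an alarm, this gives
$$|f-b_Q|\le4Ms+4\tau|I|^{-1/2}$$
on the rectangle. The rectangle therefore contributes at most $32(M^2s^2|I|+\tau^2)/n$.

There are at most $2sL+2h(Q)$ such runs, and each pixel lies in at most two of them. Hence
$$\int_Q(f-b_Q)^2\le4w(Q)^2+O\Big(s^4+\frac{(sL+h(Q))\log n}{n}\Big).$$
There are at most $Ms^{-\gamma}$ rough squares of side $s$, and $\sum h(Q)\le ML^\gamma$. Summing and applying (5) proves the lemma. ∎

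The platelet fit uses the Gaussian model selection theorem of Birgé and Massart [9], in the following form. Observe a vector $y=b+\sqrt v\,\zeta$, where $\zeta$ is standard Gaussian. Let $V_i$ be linear subspaces of dimensions $d_i$, with weights $a_i\ge0$ satisfying $\sum e^{-a_i}\le1$. Least squares with penalty $2v(\sqrt{d_i}+\sqrt{2a_i})^2$ gives an estimate with
$$\mathbb E\|\hat b-b\|^2\le C\min_i\big\{\operatorname{dist}(b,V_i)^2+v(d_i+a_i+1)\big\}, \tag{6}$$
where $C$ is absolute.

For a square $P$ of side $\rho\ge s$, apply this to the vector $(y_Q)$ indexed by its subsquares of side $s$. The entries are independent, with means $b_Q$ and variance $v=\sigma^2/(sL)$.

Use one subspace for each recursive dyadic partition of $P$ into squares of side at least $s$. It consists of the vectors that, on each part, are affine functions of the center of $Q$. A partition with $t$ parts gives dimension at most $3t$. There are at most $4^t$ such partitions, so the weights $3t$ are admissible. Clip the resulting estimates $\hat b_Q$ to $[-1,1]$. They are defined whether or not the method ever visits $P$.

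**Lemma 5.** *Let $s\in[\delta,\sqrt D]$. Let $\mathcal R$ be either the family of all rough squares of some side $\rho\ge s$, or the unit square alone. Then*
$$\mathbb E\sum_{P\in\mathcal R}\sum_{Q\subseteq P}s^2(\hat b_Q-b_Q)^2=O(D).$$

*Proof.* Starting from each $P$, split any square of side greater than $s$ that is rough or has side greater than $D^{1/4}$. Over all $P$, this produces $O(s^{-\gamma}+D^{-1/2})$ parts.

A part of side $s$ is fitted exactly. On any other part, Taylor's theorem puts $f$ within $M\sqrt D$ of an affine function. The bottom-row average of an affine function is affine in the center of $Q$. The approximation terms in (6), multiplied by $s^2$, therefore sum to $O(D)$.

The remaining terms, multiplied by $s^2$, sum to $O\big((s/L)(s^{-\gamma}+D^{-1/2})\big)$. This is $O(D)$ by (5). ∎

## B Search

On $G$, flagged cells are rough. Hence $\mathcal P$ always consists of rough squares or of the unit square alone. For a phase with $m$ rounds, define
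$$B=(\rho')^{-\gamma}\quad\text{if }m=1,\qquad B=\delta^{-\gamma(1/S_{m-1}-q)_+}\quad\text{if }m\ge2 ,$$
where $t_+=\max\{t,0\}$.

**Lemma 6.** *On $G$, each round of a phase satisfying (1) activates $O(\Lambda L\log^2n)$ sensors. Outside a further event of probability at most $2m/n^2$, the cells retired in the phase satisfy*
$$\sum_{Q\text{ retired}}w(Q)^2=O(mB\Lambda^{-2}\log^2n).$$

*Proof.* Cells with $r_{j-1}(Q)=r$ lie in rough squares of side $r$, or in the unit square when $r=1$. There are thus at most $Mr^{2-\gamma}/s^2$ of them. Each costs at most $sL(n_j(Q)+4)$ sensors, including its frame. By (1) and (2), they cost $O(\Lambda L\log n)$ together. Summing over the $O(\log n)$ values of $r$ proves the first claim.

For the second claim, condition on the readings of all $n$ sensors and on the random lines chosen before round $j$. This fixes every $w(Q)$ and $n_j(Q)$. For a square $R$, the probability that no random line of round $j$ raises an alarm in $R$ is at most
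$$\exp\Big(-\sum_{Q\subseteq R}n_j(Q)w(Q)/s\Big),$$
where the sum is over cells. There are at most $2n$ squares to consider. Outside an event of probability $2m/n^2$, the following therefore holds for all $j\le m$ and all $R$: if $R$ contains no flagged cell after round $j$, then
$$\sum_{Q\subseteq R}w(Q)\,r_{j-1}(Q)^{\gamma-2}\le\Lambda^{-1}. \tag{7}$$

Let $Q$ be retired. It is unflagged and $s<\rho$, so $r_j(Q)\ge2s$. Its ancestor of side $r_j(Q)/2$ contains no flagged cell after round $j$. On $G$, this ancestor is rough whenever $w(Q)>0$.

For each value $r$ of $r_j(Q)$, there are at most $4Mr^{-\gamma}$ such rough ancestors. Apply (7) to each, multiply by $r^\gamma$, and sum over $r$. For every $j\le m$ this gives
$$\sum_{Q\text{ retired}}w(Q)\,r_j(Q)^\gamma\, r_{j-1}(Q)^{\gamma-2}=O(\Lambda^{-1}\log n). \tag{8}$$
Taking $R=Q$ and $j=m$ in (7) also gives
$$w(Q)\le\Lambda^{-1}r_{m-1}(Q)^{2-\gamma}. \tag{9}$$

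It now suffices to find, for each retired $Q$, an index $j\le m$ such that
$$r_{m-1}^{2-\gamma}\le B\,r_j^\gamma\,r_{j-1}^{\gamma-2}, \tag{10}$$
where the argument $Q$ is omitted. Indeed, (9) and (10) bound $w(Q)^2$ by $B\Lambda^{-1}$ times the term of $Q$ in one of the $m$ sums (8).

If $m=1$, then (10) holds with $j=1$, because $r_0\le1$ and $r_1\ge\rho'$.

If $m\ge2$, put $\nu_j=\gamma\log(1/r_j)$ and $c_j=\nu_j-q\nu_{j-1}$. Then $0\le\nu_j\le\gamma\log(1/\delta)$, and (10) reads $c_j-q\nu_{m-1}\le\log B$. By telescoping,
$$\sum_{j=1}^{m-1}q^{m-1-j}c_j=\nu_{m-1}-q^{m-1}\nu_0\le\nu_{m-1}.$$
The weights sum to $S_{m-1}$, so some $j$ has $c_j\le\nu_{m-1}/S_{m-1}$. For this $j$,
$$c_j-q\nu_{m-1}\le(1/S_{m-1}-q)\,\nu_{m-1}\le\log B. \qquad ∎$$

## C Refinement and Choice of Scales

On $G$, the refinement round has at most $M\rho^{2-\gamma}/\delta^2$ cells, each with a frame of at most $4\delta L$ sensors. By (3), it costs $O(\Lambda L)$. Separating its rough cells from the others gives
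$$\sum_Q\int_Q(f-b_Q)^2\le4M\delta^{2-\gamma}+O(\delta^2)=O(D).$$

Suppose the phases have predetermined parameters satisfying (1), that (3) holds at the end, and that every phase has
$$B\Lambda^{-2}\le2D. \tag{11}$$
Let $K$ be the total number of rounds. On $G$, the method activates $O(K\Lambda L\log^2n)$ sensors. To make this a budget, stop and output zero if the bound is about to be exceeded. This never happens on $G$.

The squared error is at most
$$2\sum_{Q\text{ retired}}\int_Q(f-b_Q)^2+2\sum_{Q\text{ retired}}\operatorname{area}(Q)\,(\hat b_Q-b_Q)^2 .$$
Lemmas 4 and 6 bound the first sum by $O(KD\log^2n)$ outside the exceptional events. On $G$, each family $\mathcal P$ is contained in one of the deterministic families of Lemma 5. The second sum therefore contributes $O(KD)$ in expectation on $G$. The exceptional events have probability $O(K/n^2)$, and the squared error never exceeds 4. Consequently
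$$\mathrm{MSE}=O(KD\log^2n),\qquad\text{budget}=O(K\Lambda\sqrt n\log^2n). \tag{12}$$
It remains to choose the parameters. In each case, $\Lambda=\delta^{-\lambda}$.

**One round.** Take $\lambda=1$ and no search phase. Condition (3) holds with $\rho=1$.

**Two rounds.** Take $\lambda=1-\gamma(2-\gamma)/(4-\gamma)$, which is the value in Theorem 2(a), and use one phase with $m=1$. Let $s$ be the largest dyadic number at most $1/\Lambda$. Let $\rho'$ be the smallest dyadic number at least $\delta^{\gamma/(4-\gamma)}$.

Condition (1) follows from $1-\gamma/2\le\lambda\le1$ and
$$\lambda-\frac{\gamma}{4-\gamma}=\frac{(2-\gamma)^2}{4-\gamma}\ge0.$$
Conditions (3) and (11) follow from
$$(\rho')^{2-\gamma}\le2\delta^{1-\lambda},\qquad B\Lambda^{-2}\le\delta^{2\lambda-\gamma^2/(4-\gamma)}=D .$$

**More rounds.** Take $\lambda=\lambda^*$. As long as (3) fails, run a phase in which $s=\rho'$ is the largest dyadic number at most $\rho^{2-\gamma}/\Lambda$.

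The failure of (3) gives $s\ge2\delta$, so $\rho>\delta$ throughout. We also have $s\le1/\Lambda\le\sqrt D$. Finally, $\Lambda\rho^{\gamma-1}\ge(\rho/\delta)^\lambda>1$ gives $s<\rho$. Thus (1) holds.

After $i$ phases, $\rho\le\delta^{z_i}$, where
$$z_i=\lambda\sum_{l=0}^{i-1}(2-\gamma)^l .$$
Then $\rho^{2-\gamma}/\Lambda\le\delta^{z_{i+1}}$. So there are at most $i$ phases whenever $\delta^{z_{i+1}}\le2\delta$. There are three cases.

*Case $\gamma=1$.* Here $z_2=1$, so there is at most one phase. With $m=2$ we have $S_1=q=1$, so $B=1$ and $B\Lambda^{-2}=D$. The method uses at most three rounds.

*Case $\gamma=4/3-\epsilon$ with $0<\epsilon<1/3$.* Here $\lambda=1/3+\epsilon/2$ and $\Lambda^{-2}=D$. Since $2-\gamma\ge2/3$ and $q\ge(1+2\epsilon)/2$,
$$z_i\ge(1+3\epsilon/2)\big(1-(2/3)^i\big),\qquad qS_{m-1}\ge(1+2\epsilon)(1-2^{1-m}).$$
Both right sides are at least 1 once $(2/3)^i\le\epsilon$ and $2^{1-m}\le\epsilon$. Then $B=1$, and $O(\log(1/\epsilon))$ phases of $O(\log(1/\epsilon))$ rounds each suffice.

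*Case $\gamma\ge4/3$.* Here $\lambda=\gamma-1$ and $z_i=1-(2-\gamma)^i$, so $O(\log\log n)$ phases suffice. Also $q\le1/2$ and $1/S_{m-1}\le1-q+q^{m-1}$, which give
$$\gamma(1/S_{m-1}-q)_+\le3\gamma-4+2^{2-m}.$$
For a suitable $m=O(\log\log n)$, we obtain $B\le2\delta^{4-3\gamma}$ and hence $B\Lambda^{-2}\le2D$.

With (12), this proves all the upper bounds in Theorems 1 and 2.

## D Lower Bounds

Connectivity enters only through the following count.

**Lemma 7.** *Let $\Lambda\ge1$. A connected set of at most $\Lambda L$ sensors meets at most $12\Lambda/u$ squares of side $u\ge1/L$.*

*Proof.* A walk around a spanning tree lists the set in a sequence of length at most $2\Lambda L$. Cut the sequence into pieces of at most $uL$ sensors. Each piece meets at most four squares of side $u$. The total is at most $4\lceil2\Lambda/u\rceil\le12\Lambda/u$. ∎

*Proof of Proposition 3.* Fix the seed and the noise values. The active sets are then deterministic functions $A_j(g)$ of the field $g$. Draw $f$ as in Section 5, and let $Z$ be a uniformly random tile of $f$.

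If the method activates no sensor in a tile, then reversing that tile's sign changes neither the active sets nor the estimate. The squared error on the tile, averaged over the two signs, is at least its area. This is the usual Assouad argument, and it gives
$$\mathbb E\int(\hat f-f)^2\ge ks^2\,\mathbb P(Z\text{ is unvisited})\ge\frac D4\,\mathbb P(Z\text{ is unvisited}).$$
It suffices to show that this probability is at least $1/2$.

(a) For $0\le j<K$, let $Z_j$ be the ancestor of $Z$ with side $\rho_j$, and put $Z_K=Z$. Let $W_j$ be the union of the tiles in $Z_j$, and let $f_j$ be the field obtained by setting $f$ to zero on $W_j$. Put $u_j=s$ for $j<K$, and $u_K=\delta$. Then $W_j$ is a union of squares of side $u_j$. Its area is
$$|W_j|=ks^2/k_j\quad(j<K),\qquad|W_K|=\delta^2 .$$

All selected squares of a given side contain the same number of tiles. So $Z$ can be generated by descending the random tree with uniform choices. Given $Z_{j-1}$ and $f_{j-1}$, the construction inside $Z_{j-1}$ and the rest of the descent retain their original joint law. That law is invariant under the automorphisms of the quadtree below $Z_{j-1}$, which act transitively on each level. Hence every square $U\subseteq Z_{j-1}$ of side $u_j$ satisfies
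$$\mathbb P(U\subseteq W_j\mid Z_{j-1},f_{j-1})=|W_j|/\rho_{j-1}^2. \tag{13}$$

Let $E_j$ be the event that $A_i(f)$ avoids $W_i$ for every $1\le i\le j$, with $E_0$ the certain event. On $E_{j-1}$,
$$A_j(f)=A_j(f_{j-1}), \tag{14}$$
because the two fields give the same readings in the first $j-1$ rounds.

Let $T_j(g)$ count the squares of side $u_j$ in $Z_{j-1}$ that meet $A_j(g)$. Given $f$, the square $Z_{j-1}$ is uniform among $k_{j-1}$ squares. By Lemma 7,
$$\mathbb E\,T_j(f)\le t_j:=\frac{12\Lambda}{u_jk_{j-1}}.$$

By (14), the event $E_{j-1}\setminus E_j$ implies one of two things:

- $T_j(f)>4Kt_j$; or
- $T_j(f_{j-1})\le4Kt_j$ and $A_j(f_{j-1})$ meets $W_j$.

Apply Markov's inequality to the first. For the second, condition on $Z_{j-1}$ and $f_{j-1}$, which determine $A_j(f_{j-1})$ and $T_j(f_{j-1})$, and apply (13). This gives
$$\mathbb P(E_{j-1}\setminus E_j)\le\frac1{4K}+48K\Lambda\,\frac{|W_j|}{u_j\,k_{j-1}\rho_{j-1}^2}. \tag{15}$$

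Within absolute constant factors, $k_j$ equals $\delta^{-\eta S_j}$ and $k_j\rho_j^2$ equals $\delta^{q\eta S_j}$. For $j<K$, we have
$$|W_j|/u_j=ks/k_j\le\sqrt{kD}/k_j.$$
Since $S_j-qS_{j-1}=1$, the last fraction in (15) is
$$O\big(\delta^{\,1-\gamma/2-\eta S/2+\eta}\big)=O(\delta^{\mu_K}),$$
by (4). For $j=K$, it is $O(\delta^{1-q\eta S})=O(\delta^{\mu_K})$ as well.

Summing (15) over $j$ gives $\mathbb P(E_K^c)\le1/4+O(K^2\Lambda\delta^{\mu_K})$. This is at most $1/2$ when $c$ is small enough, and on $E_K$ the tile $Z$ is unvisited.

(b) Use the field constructed for $K=1$. It has a single uniformly placed island of side $s\le\sqrt D$, with more than $\delta^{-\gamma}/4$ tiles. There are two bounds on the probability that $Z$ is visited.

First, the method behaves as it does on the zero field until it meets the island. By Lemma 7, it meets the island with probability at most $(12\Lambda/s)s^2\le12\Lambda\delta^{1-\gamma/2}$.

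Second, it visits at most $12\Lambda/\delta$ tiles. It therefore visits $Z$ with probability at most $48\Lambda\delta^{\gamma-1}$.

If $\Lambda\le\delta^{-\lambda^*}/96$, one of these two bounds is at most $1/2$. ∎

*Completion of the proofs of Theorems 1 and 2.* Suppose $\lambda$ is achievable in $K$ rounds, and take $\delta=n^{-1/2}$ with $n$ large. Choose a dyadic $\delta'$, larger than $\delta$ by a power of $\log n$, so that $(\delta')^{2-\gamma}/8$ exceeds the method's worst-case MSE. Proposition 3(a), applied at resolution $\delta'$, gives
$$n^{(\mu_K-\lambda)/2}\le K^2(\log n)^{O(1)}. \tag{16}$$
Hence $\lambda_K\ge\mu_K$. In the same way, Proposition 3(b) gives $\lambda_K\ge\lambda_\infty\ge\lambda^*$.

The values $\mu_1=1$ and $\mu_2=1-\gamma(2-\gamma)/(4-\gamma)$ match Appendix C. This proves Theorem 2(a) and the exponents in Theorem 1. The last claim of Theorem 1 is Proposition 3(a) with $\mu_2=2/3$ and $\delta'$ of order $n^{-1/2}\log^2n$.

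Suppose $\gamma\ge4/3$. Then $q\le1/2$, and the second identity in (4) gives
$$\mu_K-\lambda^*\ge(2-\gamma)q^{K-1}>0.$$
So no finite $K$ has $\lambda_K=\lambda_\infty$. If $K$ may grow with $n$, then (16) with $\lambda=\lambda^*$ forces $K=\Omega(\log\log n)$.

Finally, suppose $\gamma=4/3-\epsilon>1$. By the first identity in (4), $\lambda_K=\lambda^*$ requires $S_{K-1}\ge2$, which is equivalent to $q^{K-1}\le2q-1$. Since $q>1/2$ and $2q-1\le3\epsilon$, it follows that $K\ge1+\log_2(1/(3\epsilon))$. This proves Theorem 2(b) and (c). ∎

## References

[1] R. Willett, A. Martin, and R. Nowak. Backcasting: Adaptive sampling for sensor networks. In *Information Processing in Sensor Networks*, 2004.

[2] R. Nowak, U. Mitra, and R. Willett. Estimating inhomogeneous fields using wireless sensor networks. *IEEE Journal on Selected Areas in Communications*, 22(6), 2004.

[3] R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. In *Advances in Neural Information Processing Systems 18*, 2005. Full version: University of Wisconsin–Madison Technical Report ECE-05-3.

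[4] A. Singh, R. Nowak, and P. Ramanathan. Active learning for adaptive mobile sensing networks. In *Information Processing in Sensor Networks*, 2006.

[5] J. Lipor, B. Wong, D. Scavia, B. Kerkez, and L. Balzano. Distance-penalized active learning using quantile search. arXiv:1509.08387.

[6] R. Tan, R. Ghuge, and V. Nagarajan. Informative path planning with limited adaptivity. arXiv:2311.12698.

[7] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29(1), 2001.

[8] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962, 1949.

[9] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268, 2001.
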